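# THE TWO-SPECTRA PROBLEM FOR SYMMETRICALLY DAMPED VIBRATIONS: CRITERIA FOR ONE CONSTRAINT OR NO REAL EIGENVALUES, AND NP-HARDNESS FOR TWO CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal L_n$ be the set of real $n\times n$ matrix polynomials $L(z)=z^2I+zC+K$ with $C=C^T\ge0$ and $K=K^T>0$. Two inverse problems are studied.

Problem I. Given a stable symmetric rational matrix $F$ with pole polynomial $p_F$. Find $L\in\mathcal L_n$ and $Y$ with $Y^TY=I$ such that
$$Y^TL^{-1}Y=F,\qquad \det L=p_F.$$

Problem II. Given polynomials $p,q$, with $p$ stable. Find $L\in\mathcal L_n$ and $X$ with $X^TX=I_{n-k}$ such that
$$\det L=p,\qquad \det X^TLX=q.$$

Necessary and sufficient conditions are obtained for Problem I. For Problem II they are obtained when $k=1$, and for every $k$ when $p$ has no real zero. If real zeros are allowed, Problem II is proved to be NP-hard already for $k=2$.

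*Key words:* positive semidefinite damping, inverse eigenvalue problem, interlacing, Cauchy index, NP-hardness.

## 1. Introduction

Dai and Lancaster [2] and Xie and Zhang [1] solved $X^TAX=B$ over symmetric and over nonsymmetric positive semidefinite $A$, with inverse vibration problems in view. Imposing $k$ linear constraints on a structure replaces each of its mass, damping and stiffness matrices $A$ by $X^TAX$. In [1,2] the matrices $X$ and $B$ are data. An experiment, however, supplies eigenvalues or frequency responses. We ask which such measurements can come from a structure with symmetric positive semidefinite damping.

Without damping, the possible spectra before and after the constraints are described by the Cauchy–Rayleigh interlacing theorem and its converse by Fan and Pall [3]. With damping, Ram and Elhay [4] constructed symmetric tridiagonal pencils from two spectra for $k=1$, but their coefficients need not be real or semidefinite. Veselić [5] realized one spectrum with a single damper, and Lancaster and Zaballa [6] studied definiteness for one spectrum through its sign characteristic. Dorschky, Reis and Voigt [7] obtained symmetric second order realizations with definite mass and stiffness, in which the damping may be indefinite.

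Passivity gives a classical necessary condition on the imaginary axis. We show that symmetric damping imposes a further condition on the real axis, and we give exact criteria built from the two. To our knowledge these criteria and the hardness theorem are new.

All matrices, polynomials and rational functions are real. The numbers of positive and negative eigenvalues of a symmetric matrix or form are written $\operatorname{pos}$ and $\operatorname{neg}$. The range and null space are $R(\cdot)$ and $N(\cdot)$. The symbol $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise. "Almost all" means all but finitely many. A polynomial is *stable* if its zeros lie in $\operatorname{Re}z<0$. The *pole polynomial* $p_F$ is the monic least common denominator of all minors of $F$. The mass matrix is normalized to $I$ by congruence.

**Definition 1.** Let $F$ be a symmetric rational matrix with $p_F$ stable. Put
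$$\Delta_F(x)=\frac{F(-z)-F(z)}{2z},\qquad x=-z^2 .$$
By Rellich's theorem the eigenvalues of $F(-s)$ are meromorphic near each real point. The *index* of a pole $s_0>0$ of $F(-s)$ is the number of eigenvalues tending to $-\infty$ as $s\downarrow s_0$, minus the number doing so as $s\uparrow s_0$. The sum of the indices in $(0,s)$ is denoted by $\nu_F(s)$. This is a matrix Cauchy index [8].

The precise problems are as follows.

**Problem I.** Given a symmetric rational $k\times k$ matrix $F(z)=z^{-2}I+O(z^{-3})$ with $p_F$ stable. Find $L\in\mathcal L_n$ and $Y\in R^{n\times k}$ such that
$$Y^TY=I,\qquad Y^TL^{-1}Y=F,\qquad \det L=p_F .$$

**Problem II.** Given monic $p,q$ of degrees $2n,2r$, with $p$ stable, $r\ge1$ and $k=n-r\ge1$. Find $L\in\mathcal L_n$ and $X\in R^{n\times r}$ such that
$$X^TX=I,\qquad \det L=p,\qquad \det X^TLX=q .$$

If $(X,Y)$ is orthogonal and $F=Y^TL^{-1}Y$, then $F^{-1}$ is the Schur complement of $X^TLX$. Hence
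$$\det X^TLX=\det L\cdot\det F. \tag{1.1}$$

Section 2 treats pairs of quadratic forms. Section 3 solves Problem I, Section 4 gives the two criteria for Problem II, and Section 5 proves the hardness theorem.

## 2. Isotropic Subspaces of Two Quadratic Forms

**Lemma 2.1.** *Let $S$ be symmetric and nonsingular, and let $Z$ have full column rank $k$. Then*
$$\operatorname{pos}(S|_{N(Z^T)})=\operatorname{pos}S-k+\operatorname{neg}(Z^TS^{-1}Z).$$

*Proof.* The matrix $\begin{pmatrix}S&Z\\Z^T&0\end{pmatrix}$ has $\operatorname{pos}(S|_{N(Z^T)})+k$ positive eigenvalues. Count them again by the Schur complement of $S$. □

The next lemma is a real, one-sided relative of the isotropic subspace theorem of Li and Sze [9].

**Lemma 2.2.** *Let $G,H$ be symmetric of order $2m$, with $G$ nonsingular and $\operatorname{neg}(H-xG)\le m$ for almost all real $x$. Then $G=0$ and $H\ge0$ on some subspace of dimension $m$.*

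*Proof.* Letting $x\to\pm\infty$ gives $\operatorname{pos}G=m$. Adding a small positive definite matrix to $H$ preserves the hypothesis. By compactness of the Grassmannian we may therefore assume that $G^{-1}H$ has simple eigenvalues. The space then splits into planes and lines, orthogonally for both forms.

On the plane of a nonreal pair $\lambda,\bar\lambda$, the forms are $\operatorname{Re}\zeta^2$ and $\operatorname{Re}\lambda\zeta^2$ in a suitable complex coordinate $\zeta$. One of the choices $\zeta^2=\pm i$ gives a vector with $G=0$ and $H>0$. Each plane contributes 1 to $\operatorname{neg}(H-xG)$.

On the line of a real eigenvalue $x_j$, a normalized vector has $(G,H)=\pm(1,x_j)$, and the two signs occur equally often. The hypothesis says that below any $x$ there are at least as many eigenvalues of sign $-$ as of sign $+$. So the $i$th smallest of sign $+$ exceeds the $i$th smallest of sign $-$, and the sum of their vectors has $G=0$ and $H>0$. The $m$ chosen vectors span the required subspace. □

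**Lemma 2.3** (Witt [10]). *A nonsingular quadratic form over $R(x)$ of dimension at least 3, which is indefinite for almost all real $x$, has a nonzero isotropic vector over $R(x)$.*

**Lemma 2.4.** *Let $G,H$ be symmetric of order at least $2r+1$. Suppose that for almost all real $x$ the matrix $S=H-xG$ is nonsingular, with $\operatorname{pos}S\ge r$ and $\operatorname{neg}S\ge r$. Then $G=H=0$ on some real subspace of dimension $r$.*

*Proof.* Over $R(x)$, write $S$ as a sum of $j$ hyperbolic planes and an anisotropic form. If $j<r$, the latter contradicts Lemma 2.3. So $S$ vanishes on an $r$-dimensional subspace over $R(x)$. The descent to $R$ is Amer's theorem [11], whose proof we recall.

Among all polynomial bases of all such subspaces choose $u_1,\dots,u_r$ with the least sum of degrees. Their leading coefficients are independent, and $G$ vanishes on the span of these coefficients. Suppose that $e$ in this span has $e^THe\ne0$. After a change of basis preserving degrees, some $u_j$ equals $x^de+x^{d-1}e'+\cdots$. From $u_j^TSu_j=0$ we get $e^THe=2e^TGe'$. The reflection
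$$u\mapsto u-2e\,\frac{e^TSu}{e^THe}$$
preserves $S$, raises no $\deg u_i$, and lowers $\deg u_j$. This is a contradiction, so $H$ also vanishes on the span. □

## 3. Solution of Problem I

The matrix $F$ has a minimal symmetric realization [12]
$$F(z)=B^TG(zI-T)^{-1}B,\qquad G=G^T\text{ nonsingular},\qquad GT=T^TG, \tag{3.1}$$
with $\det(zI-T)=p_F$. By minimality, $W=N(B^TG)$ contains no nonzero $T$-invariant subspace. Expansion at infinity gives $B^TGB=0$ and $B^TGTB=I$.

**Lemma 3.1.** *Put $H=-GT^2$. For any minimal realization (3.1) we have $\nu_F(\infty)=\operatorname{pos}G-\operatorname{neg}G$, and for almost all real $x$*
$$\operatorname{neg}\big((H-xG)|_W\big)=\operatorname{pos}G-k+\operatorname{neg}\Delta_F(x)-\nu, \tag{3.2}$$
*where $\nu=0$ for $x>0$ and $\nu=\nu_F(s)$ for $x=-s^2$, $s>0$.*

*Proof.* Let $E(z)=G(zI-T)$ and $Z=GB$, so that $F=Z^TE^{-1}Z$. For $t>0$ the two Schur complements of $\begin{pmatrix}E&Z\\Z^T&-tI\end{pmatrix}$ give
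$$\operatorname{pos}E+\operatorname{neg}(F+tI)=\operatorname{pos}(E+t^{-1}ZZ^T).$$
At a real pole, $Z^T$ is injective on $N(E)$, so the last matrix is nonsingular there for large $t$. Thus $\operatorname{pos}E(-s)+\nu_F(s)$ has no jumps. Since $E(z)$ is nonsingular for $z\ge0$,
$$\operatorname{pos}E(-s)=\operatorname{pos}G-\nu_F(s).$$
Letting $s\to\infty$ proves the first assertion.

Let $S=G(T^2+xI)=xG-H$. Then $Z^TS^{-1}Z=\Delta_F(x)$. For $x>0$, $S$ is nonsingular and so has the inertia of $G$. For $x=-s^2$, the matrix $S=E(-s)(sI-T)$ is congruent to $E(-s)$, because $sI-T$ has a square root that is a real polynomial in $T$. Lemma 2.1 now gives (3.2). □

**Theorem 3.1.** *Problem I is solvable if and only if*

(a) *$\Delta_F(x)\ge0$ for $x>0$;*

(b) *$\operatorname{neg}\big(F(-s)-F(s)\big)\le\nu_F(s)$ for almost all $s>0$;*

(c) *$\nu_F(\infty)=0$.*

*In particular, if $F$ has no real pole, it is solvable if and only if $\Delta_F\ge0$ on the whole real line.*

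*Proof.* By Lemma 3.1, conditions (a)–(c) say exactly that $G$ has even order $2n$ and
$$\operatorname{pos}G=n,\qquad \operatorname{neg}\big((H-xG)|_W\big)\le n-k\quad\text{for almost all }x. \tag{3.3}$$

*Necessity.* A solution gives the minimal realization
$$T=\begin{pmatrix}0&-K\\I&-C\end{pmatrix},\qquad G=\begin{pmatrix}0&I\\I&-C\end{pmatrix},\qquad B=\begin{pmatrix}Y\\0\end{pmatrix}.$$
The first $n$ coordinate vectors span a subspace of $W$ on which $G=0$ and $H=C\ge0$. Since $\dim W=2n-k$, (3.3) follows.

*Sufficiency.* The radical of $G|_W$ is $R(B)$, and $B^THB=\lim_{x\to\infty}x^2\Delta_F(x)\ge0$. For $t>0$, apply Lemma 2.2 to $G$ and $H+tI$ on the $(H+tI)$-orthogonal complement of $R(B)$ in $W$. Add $R(B)$ to the resulting subspace and let $t\to0$ along a convergent subsequence. We obtain $U$ with
$$R(B)\subseteq U\subseteq W,\qquad \dim U=n,\qquad G|_U=0,\qquad H|_U\ge0 .$$

Suppose $u,Tu\in U$. Then $u^THu=-(Tu)^TG(Tu)=0$, so $v^TGT^2u=0$ for all $v\in U$. As $U$ is its own $G$-orthogonal complement, $T^2u\in U$. Hence $U\cap T^{-1}U$ is an invariant subspace of $W$, and is zero.

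Let the columns of $V$ be a basis of $U$. We have shown that $(V,TV)$ is nonsingular. Therefore $M=(V^TGTV)^{-1}$ exists, and $T^2V+TVC_1+VK_1=0$ for some $C_1,K_1$. This gives
$$(zI-T)\big(V(zI+C_1)+TV\big)=V(z^2I+zC_1+K_1).$$
Consequently the symmetric matrix $V^TG(zI-T)^{-1}V$ has the inverse
$$L(z)=(z^2I+zC_1+K_1)M=z^2M+zC+K .$$
Thus $M,C,K$ are symmetric, and $C=MV^THVM\ge0$. Also $\det L=p_F\det M$, since $T$ is a block companion matrix in the basis $(V,TV)$.

Every solution of $M\ddot u+C\dot u+Ku=0$ tends to zero, and its energy $\dot u^TM\dot u+u^TKu$ does not increase. So the energy is nonnegative for all initial data. Being nonsingular, $M$ and $K$ are positive definite. Choose $V$ so that $M=I$, and write $B=VY$. Then $Y^TY=B^TGTB=I$ and $Y^TL^{-1}Y=F$. □

## 4. Solvability Conditions for Problem II

**Lemma 4.1.** *If solvable data of fixed degrees converge to $(p,q)$ and $p$ is stable, then $(p,q)$ is solvable.*

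*Proof.* The coefficient of $z^{2n-1}$ in $\det L$ is $\operatorname{tr}C$, and that of $z^{2n-2}$ is at least $\operatorname{tr}K$. So the solutions are bounded. Any limit has $\det K=p(0)>0$. □

We first take one constraint. Let $F=q/p$. Let $m$ be the number of common real zeros of $p$ and $q$, counted with multiplicity, and let $m(s)$ be the number in $(-s,0)$. Put
$$\bar\nu(s)=\nu_F(s)+\min\{m(s),\ m-m(s)-\nu_F(\infty)\}.$$

**Theorem 4.1.** *For $k=1$, Problem II is solvable if and only if*
$$\Delta_F(x)\ge0\ \text{ for }x>0,\qquad [\Delta_F(-s^2)<0]\le\bar\nu(s)\ \text{ for almost all }s>0. \tag{4.1}$$

*Proof. Necessity.* By (1.1), $F=Y^TL^{-1}Y$. Hence $\Delta_F=Y^TL(-z)^{-1}CL(z)^{-1}Y$, which is nonnegative for imaginary $z$.

Put $\nu_L(s)=\operatorname{neg}L(-s)$. If $\nu_L(s)=0$ and $p(-s)\neq0$, then $0<L(-s)\le L(s)$, so $\Delta_F(-s^2)\ge0$. It remains to show $\nu_L\le\bar\nu$. We have
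$$\nu_L(s)=\operatorname{neg}\big(X^TL(-s)X\big)+[F(-s)<0].$$
The jump in the negative inertia of a matrix polynomial is bounded in absolute value by the multiplicity of the zero of its determinant. Apply this to $X^TLX$ at the poles of $F$ and to $L$ elsewhere. Each jump of $\nu_L-\nu_F$ is then bounded by the common multiplicity of that point in $p$ and $q$. Since $\nu_L-\nu_F$ starts at $0$ and ends at $-\nu_F(\infty)$, we get $\nu_L\le\bar\nu$.

*Sufficiency.* From $\bar\nu\ge0$ near $0$ and $\infty$ we get $|\nu_F(\infty)|\le m$, and $\bar\nu$ vanishes at both ends. The index of a scalar pole has the parity of its order, so $m\equiv\nu_F(\infty)\pmod2$.

List the common real zeros as $-s_j$, with $s_1\le\dots\le s_m$. The function $\bar\nu-\nu_F$ rises by 1 at the first $(m-\nu_F(\infty))/2$ of the $s_j$ and falls by 1 at the rest. In both $p$ and $q$, move the rising $s_j$ slightly left and the falling ones slightly right. This leaves $F$ unchanged and does not decrease $\bar\nu$. By Lemma 4.1 we may thus assume that each $-s_j$ is a simple zero of $p$. Note that $p(-s)$ has the sign $(-1)^{\bar\nu(s)}$.

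Attach to $s_j$ the sign $(-1)^l$, where $l$ is the smaller adjacent value of $\bar\nu$. Attach $+$ to every other real zero of $p(-s)$. Any zero bordering an interval where $\bar\nu=0$ carries $+$, including the first and the last. So there are at most $2n-2$ sign changes. Placing one root in each interval with a sign change gives a real-rooted polynomial $V(x)$ of degree at most $2n-2$ such that $V(-s^2)$ has the attached signs. It is positive for $x>0$ and wherever $\bar\nu=0$.

The map
$$v\mapsto \frac{p(z)v(-z)-p(-z)v(z)}{2z}$$
sends polynomials in $z$ of degree at most $2n-2$ to polynomials in $x$ of degree at most $2n-2$. It is injective because $p(z)$ and $p(-z)$ are coprime. Let $v$ be the preimage of $V$, and put $F_t=(q+tv)/p$. Then
$$\Delta_{F_t}=\Delta_F+\frac{tV(x)}{p(z)p(-z)}.$$
Since $V(-z^2)$ vanishes at no zero of $p$, the pole polynomial of $F_t$ is $p$ for small $t>0$. The old poles keep their indices, and the chosen signs give $\nu_{F_t}=\bar\nu$. Also $\Delta_{F_t}\ge0$ for $x>0$ and wherever $\bar\nu=0$. Theorem 3.1 applies after normalizing the leading coefficient. Now use (1.1) and let $t\to0$ by Lemma 4.1. □

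We now allow any number of constraints. For a monic $f$ without zeros in $\operatorname{Re}z>0$, let $\arg f$ be the continuous argument on that half-plane which vanishes on the positive axis. Let $\psi_f(\omega)$ be its limit at $i\omega$.

**Lemma 4.2** (Hermite–Biehler; see [5]). *A stable monic $p$ of degree $2n$ has the form*
$$p(z)=\det(z^2I+z\,dd^T+K)=\det(K-xI)\,(1+z\mu(x)),\qquad \mu(x)=d^T(K-xI)^{-1}d,$$
*where $x=-z^2$, $K=K^T>0$, and $\mu$ has $n$ distinct poles.*

**Theorem 4.2.** *Suppose $p$ has no real zero, and let $k\ge1$. Problem II is solvable if and only if $q$ has no zero in $\operatorname{Re}z>0$, $q(0)\ne0$, and*
$$0\le\psi_p(\omega)-\psi_q(\omega)\le k\pi\quad\text{for almost all }\omega>0, \tag{4.2}$$
$$\frac{p(-s)}{p(s)}\le\frac{q(-s)}{q(s)}\quad\text{for all }s>0. \tag{4.3}$$
*For $k\ge2$ these conditions give a solution with $\operatorname{rank}C=1$, even if $p$ has real zeros.*

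*Proof. Necessity.* For $\operatorname{Re}z>0$, the matrix $L(z)/z$ and its compressions have positive definite Hermitian part. Together with $K>0$, this gives the assertions on the zeros of $q$. For $k=1$ it shows that $zq/p$ has positive real part, so $|\arg p-\arg q-\arg z|<\pi/2$. Imposing the constraints one at a time and letting $z\to i\omega$ gives (4.2).

Since $p$ has no real zero, $0<L(-s)\le L(s)$. The eigenvalues of $L(s)^{-1}L(-s)$ therefore lie in $(0,1]$. By Cauchy interlacing their product cannot decrease under compression. This is (4.3).

*Sufficiency.* For $k=1$ the conditions give $\Delta_{q/p}\ge0$ on $R$, and Theorem 4.1 applies.

Let $k\ge2$. Take $K,d,\mu$ for $p$ from Lemma 4.2. Take $K',d',\mu'$ for $q$ in the same way, adding an undamped coordinate for each pair of imaginary zeros. As $\mu'$ has at most $r$ poles, $\mu\not\equiv\mu'$. Consider
$$G=I_n\oplus(-I_r),\qquad H=K\oplus(-K')$$
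on the hyperplane $W=\{(u,v):d^Tu=d'^Tv\}$. Its dimension is $n+r-1\ge2r+1$. Put
$$j(x)=\operatorname{neg}(K-xI)-\operatorname{neg}(K'-xI)-[\mu(x)<\mu'(x)].$$
Lemma 2.1, applied to $\pm(H-xG)$, shows that for almost all $x$ the form $(H-xG)|_W$ has $n-1-j(x)$ positive and $r+j(x)$ negative eigenvalues.

The function $z\mu(-z^2)$ has nonnegative real part in $\operatorname{Re}z>0$. Hence
$$\psi_p(\omega)=\pi\operatorname{neg}(K-\omega^2I)+\arctan\big(\omega\mu(\omega^2)\big),$$
and likewise for $q$. For almost all $x=\omega^2$ it follows that $j\pi<\psi_p-\psi_q<(j+1)\pi$, and (4.2) gives $0\le j\le k-1$. For $x=-s^2$ we have $p(-s)/p(s)=(1-s\mu)/(1+s\mu)$. So (4.3) gives $\mu\ge\mu'$ and $j=0$.

By Lemma 2.4, $G$ and $H$ vanish on an $r$-dimensional subspace of $W$. On it $\|u\|=\|v\|$, so it is a graph $\{(Xv,v):v\in R^r\}$. Therefore
$$X^TX=I,\qquad X^TKX=K',\qquad X^Td=d',$$
and $L=z^2I+z\,dd^T+K$ solves Problem II. □

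## 5. The Complexity of Problem II

For rational data, the conditions of Theorems 4.1 and 4.2 can be tested in polynomial time by Sturm sequences and real root isolation. They involve only root counts, signs and Cauchy indices in one variable, since (4.2) means $0\le j(x)\le k-1$. Unless P = NP, no polynomial-time test covers all data.

**Theorem 5.1.** *Deciding the solvability of Problem II for rational $p,q$ is NP-hard, even when $k=2$ and $q$ is stable without real zeros.*

*Proof.* We reduce from the following form of SUBSET SUM [13]. Given integers $a_0,\dots,a_N$, not all zero and with sum zero, is there a set $J\subseteq\{1,\dots,N\}$ with $N\in J$ and $\sum_Ja_j=0$?

Let $\ell$ be the input length. The symbol $O(\cdot)$ will hide factors at most $2^{\operatorname{poly}(\ell)}$ that do not depend on $\delta$. We take $\delta=2^{-\ell^c}$ with a sufficiently large absolute integer $c$, and put $\eta=\delta^{2N+8}$, $\varepsilon=\eta^2$. We shall use that a polynomial of degree $\operatorname{poly}(\ell)$ which is $O(1)$ on $[-1,0]$ has coefficients $O(1)$.

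*Step 1. The data.* Put $b_j=a_j/(2N\sum_i|a_i|)$, $w(y)=\prod_{j=0}^N(y-j)$, and
$$\sigma_J(y)=w(y)^2\sum_{j\in J}\Big(\frac1{(y-j)^2}+\frac{b_j}{y-j}\Big),\qquad \sigma=\sigma_{\{0,\dots,N\}}.$$
If $\sum_Jb_j=0$ and $i\in J$, then $\sum_J\frac{b_j}{y-j}=\sum_J\frac{b_j(j-i)}{(y-j)(y-i)}$. For such $J$, therefore,
$$\frac12\sum_{j\in J}\frac{w^2}{(y-j)^2}\le\sigma_J\le\frac32\sum_{j\in J}\frac{w^2}{(y-j)^2}. \tag{5.1}$$
In particular $\sigma>0$, $1/\sigma=O(1)$ and $\deg\sigma=2N$. Define
$$h=\delta^{-4}w^2+\tfrac12+\delta(2N-1-2y),\qquad f=(h-1)^2-\delta^2(2y-1),\qquad g(z)=z^2+\eta z+1,$$
$$p(z)=c_0\,g(z)^2\sigma(y)f(y),\qquad q(z)=c_0\,\sigma(y)h(y)^2,\qquad y=-\frac{z+1}{\varepsilon},$$
where $c_0$ makes both polynomials monic. These data are computable in polynomial time, and $k=2$. The zeros of $\sigma,f,h$ are $O(1)$, so $p$ and $q$ are stable. Since $h>0$ on $R$, $q$ has no real zero. Below we write $s=1+\varepsilon y$, which corresponds to $z=-s$.

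*Step 2. A solution gives a subset.* Let $L,X$ be a solution, let $F$ be as in (1.1), and let $|y|\le2/\delta$. As $F(s)>0$, the eigenvalues $\tau_1,\tau_2$ of $F(s)^{-1}F(-s)$ are real. By (1.1),
$$\tau_1\tau_2=\kappa^2h^2/f,\qquad \kappa=1+O(\eta),\qquad \kappa h=h+O(\delta^2).$$
Put $\gamma=f\,(\tau_1-1)(\tau_2-1)$. Expanding the $2\times2$ determinant and using (1.1) shows that
$$D(s)=p(s)p(-s)\det\big(F(-s)-F(s)\big)$$
is a polynomial of degree at most $4n$. Moreover $\sigma\gamma=D(s)/(c_0g(-s)^2q(s))$. Freezing this denominator at $s=1$ gives a polynomial $u(y)$ of degree at most $4n$ with
$$u=\sigma\gamma\,(1+O(\delta)).$$

Where $f>0$, the $\tau_i$ have the same sign. Since $q$ has no real zero, $X^TL(-s)X>0$. If the $\tau_i$ are positive, it follows that $0<L(-s)\le L(s)$, and so $\tau_i\ge1$. The arithmetic–geometric mean inequality now gives two alternatives:
$$\text{(A)}\ \ \tau_i\ge1,\quad 0\le\sqrt\gamma\le\kappa h-\sqrt f;\qquad\qquad \text{(B)}\ \ \tau_i<0,\quad \sqrt\gamma\ge\kappa h+\sqrt f .$$

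For $y<\frac12$, $p$ has no zero in $[-s,0]$, so (A) holds. There $\sqrt f\ge h-1$, and hence $|u|\le3\sigma$ on $[-1/\delta,0]$. Using this on $[-1,0]$, and also after rescaling the whole interval, we find that the coefficients of $u$ satisfy
$$u_i=O(1)\ \text{ for all }i,\qquad u_i=O(\delta)\ \text{ for }i>2N. \tag{5.2}$$

If $y\in[-1,N+1]$ is at distance at least $\delta$ from the nodes $0,\dots,N$, then $1/h=O(\delta^2)$ and $f>0$. Here (5.2) excludes (B), and (A) gives $0\le u\le\sigma+O(\delta)$. Since derivatives are $O(1)$,
$$-O(\delta)\le u\le\sigma+O(\delta)\quad\text{on }[-1,N+1]. \tag{5.3}$$

At a node both $h$ and $\sqrt f$ equal $\frac12+O(\delta)$. Let $J$ be the set of nodes where (B) holds. Then $0\notin J$. Also $N\in J$, because $\kappa h-\sqrt f=-2\delta+O(\delta^2)<0$ at $N$.

For $j\notin J$ we have $u(j)=O(\delta)$, and for $j\in J$ we have $u(j)=\sigma(j)+O(\delta)$. By (5.3) and Taylor's formula, $u'(j)$ is within $O(\sqrt\delta)$ of $0$ or of $\sigma'(j)$, respectively. So the residues of $u/w^2$ add up to $\sum_Jb_j+O(\sqrt\delta)$. The residues of $y^i/w^2$ add up to zero for $i\le2N$, so by (5.2) the same total is $O(\delta)$. Thus the integer $\sum_Ja_j$ is $O(\sqrt\delta)$, and is zero.

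*Step 3. A subset gives a rational matrix.* Given $J$, now define
$$\gamma=\delta^4+(1-\delta^4)\sigma_J/\sigma .$$
By (5.1) for $J$ and its complement, $0<\gamma\le1$. We claim that on $R$
$$(h-\sqrt\gamma)^2-f=(1-\sqrt\gamma)(2h-1-\sqrt\gamma)+\delta^2(2y-1)\ge0. \tag{5.4}$$
Every $y$ lies within $O(\delta^2)$ of a node or satisfies $2h-2\ge1+|y|$. There are three cases.

- Near $j\in J$ we have $1-\gamma=O(\delta^4)$, while the last term of (5.4) is at least $\delta^2/2$ because $j\ge1$.
- Near $j\notin J$ we have $\sqrt\gamma=O(\delta^2)$, and $2h-1\ge\delta$ because $j<N$. The product is at least $\delta/2$ and dominates.
- If $2h-2\ge1+|y|$, the product is at least $(1-\sqrt\gamma)(1+|y|)$. This suffices for $y\ge\frac12$. It also suffices for $y<\frac12$, where (5.1) gives $1-\gamma\ge1/(4N+4)$.

This proves (5.4). The polynomial $t=\sigma(f+h^2-\gamma)$ therefore satisfies
$$t^2-4\sigma^2fh^2=\sigma^2\big((h-\sqrt\gamma)^2-f\big)\big((h+\sqrt\gamma)^2-f\big)\ge0 .$$
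Write the left side as $\alpha^2+\beta^2$ with real polynomials $\alpha,\beta$, and put
$$\Phi(y)=\frac1{2\sigma f}\begin{pmatrix}t+\alpha&\beta\\\beta&t-\alpha\end{pmatrix}.$$
Then $\det\Phi=h^2/f$ and $\det(\Phi-I)=\gamma/f$. The degrees of $\alpha,\beta$ are less than $\deg(\sigma f)$. After multiplication by $\delta^8$, the polynomials $t,\alpha,\beta,\sigma f$ have coefficients $O(1)$, and the last has leading coefficient at least $\frac12$. Hence $\Phi=I+O(1/|y|)$ outside a complex disc of radius $O(1)$.

*Step 4. This matrix is realizable.* Let $\Psi(z)=\Phi(-(z+1)/\varepsilon)$ and $F=\Psi/g$. Then $F=z^{-2}I+O(z^{-3})$, $\det F=q/p$, and $p_F$ divides $p$.

For large real $|y|$ we have $\det\Phi>1$ and $\det(\Phi-I)>0$, so $\Phi>I$. At a finite real point no eigenvalue of $\Phi-I$ tends to zero, since $f\Phi$ is locally bounded and $\gamma>0$. So $\operatorname{neg}(\Phi-I)$ changes only at poles, and there by the index. Thus
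$$\nu_F(s)=\operatorname{neg}(\Phi(y)-I)\ge0,\qquad \nu_F(\infty)=0 .$$

On the region where $|z-1|\ge\frac14$ and $|z+1|\ge\frac14$, including infinity, we have $\Psi(\pm z)=I+O(\varepsilon)$. The maximum principle gives
$$g(z)g(-z)\Delta_F=\eta\,\frac{\Psi(-z)+\Psi(z)}2+(1+z^2)\frac{\Psi(-z)-\Psi(z)}{2z}=\eta I+O(\varepsilon).$$
So $\Delta_F>0$ for real or imaginary $z$ in this region. For $|s-1|<\frac14$,
$$g(-s)\big(F(-s)-F(s)\big)=\Phi(y)-\frac{g(-s)}{g(s)}\big(I+O(\varepsilon)\big)\ge\Phi(y)-I,$$
because $\varepsilon=\eta^2$. All conditions of Theorem 3.1 hold, and $F$ has a realization with determinant $p_F$.

Finally, $p/p_F$ has no real zero, since $\det F=q/p$ and $q$ has none. Adjoin one uncoupled oscillator for each of its quadratic factors. Then $\det L=p$, and (1.1) gives $\det X^TLX=q$. □

**Example.** Let $p=(z^2+z+1)^2$ and $q=z^2+cz+1$. Then
$$p(z)p(-z)\Delta_{q/p}(x)=(2-c)x^2+(3c-4)x+(2-c).$$
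This is nonnegative for $x>0$ exactly when $0\le c\le2$. It is nonnegative on all of $R$, and Problem II is solvable, exactly when $0\le c\le8/5$. For $c=8/5$ a solution is
$$C=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad K=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad X=\frac1{\sqrt5}\begin{pmatrix}2\\-1\end{pmatrix}.$$
The value $c=2$ is attained by
$$C=\begin{pmatrix}2&1\\-1&0\end{pmatrix},\qquad K=I,\qquad X=\begin{pmatrix}1\\0\end{pmatrix},$$
where $C$ is positive semidefinite only in the nonsymmetric sense of [1]. Two spectra can therefore certify that the damping of a passive structure is not symmetric.
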